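# User Rankings from Parallel Interviews: Learning Permutations in Few Waves

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how to learn the rankings of n items held by a population of users, drawn from a pool of r permutations, when the users are interviewed in parallel. An interview is an adaptive sequence of at most k pairwise comparisons, and answers are shared between interviews only at the end of each of t waves. With one ranking and fixed questionnaires, this is the classical problem of sorting in rounds, whose cost is $n^{1+1/t}$. We show that branching within an interview changes the exponent. For fixed t, polynomially bounded r, and $k=n^{o(1)}$ at least a constant multiple of $\log(rn)$, the optimal cost is $r\,n^{1+1/(F_{t+2}-1)+o(1)}$, where $F_j$ is the j-th Fibonacci number. Our upper and lower bounds match up to logarithmic factors, and extend to all larger $k\le n$, and to every $k\le n$ when $r=1$. The sample complexity of fully sequential sampling can be reached in $\log_\varphi(\log n/\log k)+O(1)$ waves, where $\varphi$ is the golden ratio. This is optimal up to the additive constant.**

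## I. Introduction

Mitliagkas, Gopalan, Caramanis and Vishwanath [1] studied m users whose rankings of n items come from a pool of r random permutations. They showed that randomly sampled comparisons must number $\Omega(rn^2\log n)$, whereas $O(m\log r+rn\log n)$ actively chosen comparisons suffice. Their active algorithm groups the users by means of a few common questions. It then runs a sorting algorithm for each group, spreading the comparisons over the group's members.

This algorithm uses two kinds of adaptivity. A question may depend on the same user's earlier answers, or on the answers of other users. The first kind is cheap, since any electronic questionnaire can branch. The second is slow, since it makes one user wait for another. Surveys are therefore sent out in *waves*: many branching questionnaires are issued at once, and the next batch is designed after they return. We ask: how many users are needed if each answers k questions per wave and there are only t waves?

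**Motivating Example:** Let all users share one ranking, let $t=3$, and ignore logarithmic factors. Fixed questionnaires need $n^{4/3}$ comparisons. Now allow a questionnaire to contain a binary search, and take random samples $P\subset P'$ of sizes $n^{1/2}$ and $n^{3/4}$.

- The first wave compares all of $P'$ with all of $P$. This sorts $P$ and lists the roughly $n^{1/4}$ items of $P'$ in each gap of $P$.
- In the second wave, each user receives an item x and an index $h\le n^{1/4}$. She locates x in $P$ by binary search and compares it with the h-th listed item of that gap. Afterwards, every item is located in $P'$.
- The third wave compares all pairs within each gap of $P'$.

Each wave costs $n^{5/4}$. We show that this is optimal, and that the optimal exponents for $t=1,2,3,\dots$ are
$$2,\quad \tfrac32,\quad \tfrac54,\quad \tfrac87,\quad \tfrac{13}{12},\quad \tfrac{21}{20},\quad\dots$$

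Sorting with fixed questionnaires is the parallel comparison problem of Valiant [2] and Häggkvist and Hell [3]. For fixed t, its randomized and average-case complexity is $\Theta(n^{1+1/t})$ [4], [5], [6]. Noisy versions are treated in [7]. The closest work to ours allows a device that sorts g items at once. Beigel and Gill [8] use $O(\log n/\log g)$ rounds of such devices, and Gelles, Lotker and Mallmann-Trenn [9] give order-optimal algorithms for one and two rounds. Such a device can be simulated by $\binom g2$ fixed comparisons, so the exponent remains $1+1/t$ when $g=n^{o(1)}$.

Agents that adapt locally and communicate in rounds have been studied for bandits [10], [11] and in massively parallel computation [12]. Later work on mixtures of rankings includes [13], [14]. We know of no earlier determination of the trade-off for sorting by locally adaptive agents.

In this work, we give an algorithm and a converse governed by the same recursion. The algorithm uses the common questions of [1] and random splitters as in [15], [16]. Its nested samples resemble the pipelining in Cole's merge sort [17]. The converse must handle arbitrary branching. Expanding an interview into its $2^k$ possible questions and applying [5] gives nothing once $k\ge\log n$. We instead track how closely the compared pairs approach a random location in the ranking.

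**Organization:** Section II defines the model. Section III states the algorithms and results, and Section IV proves them. Section V evaluates the trade-off for small t.

**Notation:** We write $[n]=\{1,\dots,n\}$, and logarithms are to base 2 unless indicated. The Fibonacci numbers start with $F_0=0$ and $F_1=1$, and $\varphi=(1+\sqrt5)/2$. We set $L\triangleq\lceil4\log(rn)\rceil$. We take n to be large, and "with high probability" means with probability $1-O(1/n)$.

## II. Learning Users' Orderings in Waves: Setup

User $u\in[m]$ holds a ranking $\pi_u$ of $[n]$ and answers comparisons according to it. An *interview* is a comparison decision tree of depth at most k, put to one user. A *t-wave algorithm* gives each user at most one interview in each of t waves. The interviews of a wave may depend on all answers from earlier waves and on the algorithm's own randomness.

We write $P_{\rm succ}$ for the probability that the algorithm outputs all of $\pi_1,\dots,\pi_m$ correctly. We call $mk$ the *cost*, and we seek

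- the smallest cost at which t waves suffice, and
- the smallest number of waves in which the sample complexity of sequential sampling can be reached.

**Model for User Permutations:** We use the model of [1].

**Assumption:** The permutations $\rho_1,\dots,\rho_r$ are independent and uniform. Each user independently draws a uniform hidden *class* $i\in[r]$ and has ranking $\rho_i$.

Throughout, $r\le m$, $1\le k\le n$ and $1\le t\le\log n$.

## III. Algorithms, Main Results and Implications

### A. Learning in a Given Number of Waves

For a real number $0<a\le n$, let $I_a=[\lceil a\rceil]$ if $a>1$, and let $I_a=\emptyset$ otherwise. These sets act as nested random samples of each ranking. The items of $I_c$, called *pivots*, cut a ranking into $|I_c|+1$ gaps, called *c-buckets*.

For $a\ge b$, the *task* $(a,b)$ is to learn the order of every item of $I_a$ relative to every item of $I_b$. The task is empty if $b\le1$, and our goal is the task $(n,n)$.

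Given a budget $w\ge a$, put $c=ab/w$. One wave of roughly w questions can complete $(a,b)$ in either of two ways, made precise in Lemma 3.

- *Block step.* If $(a,c/k)$ is complete, users sort small blocks of items that share a $(c/k)$-bucket.
- *Search step.* If $(b,c)$ and $(a,c/2^k)$ are complete, a user finds the c-bucket of an item by binary search, then compares the item with a member of $I_b$ in that bucket.

This leads to the following definition.

**Definition 1** (Critical budget)**.** *Given k and w, write $c=ab/w$ and define $R_0(a,b)=b$ and*
$$R_{j+1}(a,b)=\min\Big\{R_j(a,c/k),\ \max\big\{R_j(b,c),\,R_j(a,c/2^k)\big\}\Big\}.\tag{1}$$
*The critical budget $W=W(n,k,t)$ is the least $w\ge n$ for which $R_t(n,n)\le1$.*

**Proposition 1.** *(i) For all k,*
$$n^{1+1/t}/2^k\le W\le\max\{n,\ n^{1+1/t}/k\}.$$
*(ii) Let $k\ge\log n$ and $f=F_{t+2}-1$. For $t\ge2$,*
$$n^{1+1/f}/k\le W\le n\cdot\max\big\{1,\ (n/k^{F_t+1})^{1/f}\big\}.$$
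*For $t=1$, the lower bound is an equality.*

A step is carried out by a list of decision trees, which we call *jobs*. The list for a class is built from that class's answers in earlier waves.

---

**Algorithm 1**

**Input:** $n,m,r,k,t$. **Output:** The rankings of all users.

**Stage 1: Planning**

1) Set $w=W$ and schedule the task $(n,n)$ for wave t.
2) For $j=t,\dots,1$ and each task $(a,b)$ scheduled for wave j, put $c=ab/w$.
   - If $R_{j-1}(a,c/k)\le1$, choose a block step and schedule $(a,c/k)$ for wave $j-1$.
   - Otherwise, choose a search step and schedule $(b,c)$ and $(a,c/2^k)$ for wave $j-1$.
   - Discard empty tasks.
3) For each task and each index $i\le300wL^3/k$, reserve $rL$ new users.

**Stage 2: Interviewing**

1) Interview each reserved user in the wave of her task, and every other user in wave 1.
2) If $r\ge2$, begin with the pairs $(1,2),(3,4),\dots,(2L-1,2L)$. Call the answers the user's *signature*, and treat users with equal signatures as one class.
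3) Give a user reserved for index i the i-th job of her task for her class, if there is one.
4) After wave t, output for each user the ranking learned for her class.

---

**Theorem 1** (t Waves, Algorithm 1)**.** *Suppose that $r=1$ or $k\ge4L$. If*
$$mk\ge300\cdot2^t\,rWL^4,$$
*then Algorithm 1 recovers all rankings with high probability, and interviews no user more than once.*

*Proof sketch:* All buckets are within a factor $O(L)$ of their nominal size, which bounds the number of jobs. Giving a job index to $rL$ users ensures that it reaches every class, although classes are unknown when the wave is sent out. Details are in Section IV-A.

**Theorem 2** (t Waves, Lower Bound on Cost)**.** *For any t-wave algorithm, if*
$$mk=o\!\left(\frac{rW}{2^t\log n}\right),$$
*then $P_{\rm succ}\to0$ as $n\to\infty$.*

*Proof sketch:* Represent a ranking by independent uniform values in $[0,1)$. An item that has not been compared with any nearby item is still uniform on a small interval when an interview first mentions it. Hence a wave can produce many close comparisons only if earlier waves produced moderately close ones. The resulting inequalities reproduce (1). Details are in Section IV-B.

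**Implications of Theorems 1 and 2:**

- For $r=1$ or $k\ge4L$, the optimal cost is $rW$ up to a factor $2^{O(t)}L^{O(1)}$. This factor is polylogarithmic when $t=O(\log\log n)$. For $k\ge\log n$, that many waves already give $W=n$.
- For fixed t, $r\le n^{O(1)}$ and $4L\le k\le n^{o(1)}$, the optimal cost is
$$r\,n^{1+1/(F_{t+2}-1)+o(1)}.$$
For every $t\ge3$, the exponent is smaller than the classical $1+1/t$.
- For $r=1$ and $k=o(\log n)$, the exponent is still $1+1/t$. The whole transition takes place at $k=\Theta(\log n)$.

### B. Learning with an Order-Optimal Number of Samples

A constant number of extra waves removes the logarithmic overhead. Put
$$\tau\triangleq\log_\varphi\frac{\log n}{\log k}.$$

---

**Algorithm 2**

**Input:** $n,m,r,k$. **Output:** The rankings of all users.

**Stage 1: Clustering**

In one wave, collect all signatures and group the users accordingly.

**Stage 2: Sorting** (for all classes in parallel)

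1) Let $p=\lceil n/L^3\rceil$ and $k_1=\min\{k,p\}$. Plan the task $(p,p)$ as in Algorithm 1, with budget p, depth $k_1$ and $\lceil\tau\rceil+2$ waves. Run each job once.
2) In one wave, locate all other items among $I_p$ by binary search.
3) In nine waves, sort each p-bucket by $\lceil\sqrt L\rceil$-way merging, starting from singletons. To merge several sorted lists in one wave, binary search each item in each of the other lists.

---

**Theorem 3** (Few Waves, Algorithm 2)**.** *Fix $\gamma>0$, and let $r\le n^\gamma$ and $k\ge4L$. There is a constant $C=C(\gamma)$ such that, if $mk\ge Crn\log n$, then with high probability Algorithm 2 recovers all rankings using at most $\tau+14$ waves and $O(m\log n+rn\log n)$ comparisons.*

*Proof sketch:* The sample $I_p$ is small enough to absorb the overhead of Algorithm 1, and it leaves buckets of polylogarithmic size. Details are in Section IV-C.

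**Theorem 4** (Few Waves, Lower Bound on the Number of Waves)**.** *Fix $\gamma>0$, and let $k\ge\log n$ and $m\le rnk^\gamma$. There is a constant $C=C(\gamma)$ such that every algorithm with at most $\tau-C$ waves has $P_{\rm succ}\to0$.*

*Proof sketch:* With so few waves, $W/n$ exceeds a large power of k, and Theorem 2 applies. Details are in Section IV-D.

**Implications of Theorems 3 and 4:**

- If $r=n^{\Omega(1)}$ or $m=O(rn)$, Algorithm 2 matches the order-optimal sample complexity $O(m\log r+rn\log n)$ of [1].
- For interviews of logarithmic length, the optimal number of waves is $\log_\varphi(\log n/\log\log n)\pm O(1)$, or about $1.44\log\log n$. Fixed questionnaires need $\Omega(\log n/\log\log n)$ waves to learn even one ranking from $n(\log n)^{O(1)}$ comparisons [5].

**Remark.** *For $r=1$, relabelling the items at random makes both algorithms work for every input ranking. The results therefore also give the randomized worst-case complexity of sorting by locally adaptive processors.*

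## IV. Proofs of Main Results

### A. Proof of Theorem 1

We first record properties of the recursion (Lemma 1) and prove Proposition 1. We then bound bucket sizes (Lemma 2) and construct the two steps (Lemma 3).

**Lemma 1.** *(a) $R_j(a,b)$ is nondecreasing in a and b. If $a\le w$, then $R_j(a,b)\le b$.*

*(b) For $t\ge1$, $R_t(a,a)$ is obtained by taking minima and maxima of finitely many terms $a(a/w)^e/\Gamma$ with $e\ge1$. The numbers e and $\Gamma$, and the form of the expression, depend only on k and t.*

*(c) W is well defined. If $W>n$, then $R_t(n,n)=1$ at $w=W$.*

*Proof:* Part (a) follows by induction, using the first branch of (1) for the bound. For (b), suppose that both coordinates of a pair have the stated form, with exponents $e_1,e_2\ge0$. Their product divided by w has the same form, with exponent $e_1+e_2+1\ge1$. Unrolling (1) gives (b). Thus $R_t(n,n)$ is continuous in w and decreases to zero, which gives (c). ∎

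*Proof of Proposition 1:* Since $2^k\ge k$, Lemma 1(a) gives
$$R_j(a,c/2^k)\le R_{j+1}(a,b)\le R_j(a,c/k).$$
Iterating,
$$n\Big(\frac{n}{w2^k}\Big)^t\le R_t(n,n)\le n\Big(\frac n{wk}\Big)^t,$$
which proves (i).

Now let $k\ge\log n$. Throughout the recursion $c\le n$, so $R_j(a,c/2^k)\le1$. Hence $R_t(n,n)\le1$ exactly when some sequence of t moves, each of the form $(a,b)\mapsto(a,c/k)$ or $(a,b)\mapsto(b,c)$, takes $(n,n)$ to a pair with second coordinate at most 1.

Put $\alpha=\log(w/a)$, $\beta=\log(w/b)$, $d=\log(w/n)$ and $\kappa=\log k$. The moves become
$$\mathsf B:(\alpha,\beta)\mapsto(\alpha,\ \alpha+\beta+\kappa),\qquad \mathsf S:(\alpha,\beta)\mapsto(\beta,\ \alpha+\beta).\tag{2}$$
We start at $(d,d)$ and must reach $\beta\ge d+\log n$. By induction, after any j moves,
$$\alpha+\kappa\le F_{j+1}(d+\kappa),\qquad\beta+\kappa\le F_{j+2}(d+\kappa).$$
Reaching the target therefore requires $f(d+\kappa)\ge\log n$, which is the lower bound.

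For $t\ge2$, the sequence $\mathsf B\,\mathsf S^{t-2}\,\mathsf B$ ends at $\beta=F_{t+2}d+(F_t+1)\kappa$, which gives the upper bound. For $t=1$, we have $R_1(n,n)=n^2/(wk)$, so $W=n^2/k$. ∎

**Lemma 2** (Bucket sizes)**.** *With high probability, for all r rankings and all $0<c\le b\le n$, every c-bucket contains at most $2Lb/c$ items of $I_b$.*

*Proof:* For $c\le1$, use $|I_b|\le2b$. Otherwise let $b_0=\lceil b\rceil$, $c_0=\lceil c\rceil$ and $h=\lceil Lb_0/c_0\rceil$. A ranking restricted to $[b_0]$ is uniform. So h given consecutive positions in it contain no pivot with probability at most
$$(1-c_0/b_0)^h\le e^{-L}\le(rn)^{-5}.$$
Take a union bound over the ranking, $b_0$, $c_0$ and the first position, for which there are at most $rn^3$ choices. With high probability, every bucket then has at most $h-1\le2Lb/c$ items of $I_b$. ∎

**Lemma 3** (The two steps)**.** *Fix a ranking that satisfies the conclusion of Lemma 2. Let $1<b\le a\le\min\{n,w\}$, $k\le\min\{n,w\}$ and $c=ab/w$. Suppose that $(a,c/k)$ is complete, or that both $(b,c)$ and $(a,c/2^k)$ are complete. Then $(a,b)$ can be completed by at most $300wL^3/k$ jobs run in parallel. Each job has depth at most k, and at most $k/2$ if $k\ge4L$.*

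*Proof:* Let $g=\max\{1,\lfloor k/(4L)\rfloor\}$, so that $g\ge k/(8L)$.

*Block step.* Suppose that $(a,c/k)$ is complete. By transitivity, only pairs within a common $(c/k)$-bucket remain unknown. Let bucket i hold $a_i$ items of $I_a$ and $b_i\le a_i$ items of $I_b$. Cut each of these two sets into as few blocks of size at most g as possible. For each pair of blocks, one from each set, a job sorts their union by Mergesort. Its depth is at most $2gL\le k/2$ if $k\ge4L$, and at most 1 otherwise.

We have $\sum_ia_i\le2a\le2w$, and Lemma 2 gives $b_i\le2Lwk/a$. There are at most $3\max\{1,c/k\}\le3w/k$ buckets. The number of jobs is therefore at most
$$\sum_i\Big(\frac{a_ib_i}{g^2}+\frac{2a_i}g+1\Big)\le\frac{256wL^3}{k}+\frac{32wL}k+\frac{3w}k\le\frac{300wL^3}k.$$

*Search step.* Suppose that $(b,c)$ and $(a,c/2^k)$ are complete. From $(b,c)$ we know the order of $I_c$ and, for each c-bucket, the list of its items from $I_b$. Each list has length at most $2Lw/a$.

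Fix $x\in I_a\setminus I_c$. From $(a,c/2^k)$ and Lemma 2, we know a range of at most $2L2^k+1$ consecutive c-buckets that contains x. Let $\ell=\min\{k,L\}$. Split the range into at most $4L+1$ runs, each of at most $2^{\ell-1}$ consecutive buckets. (If $\ell=L$, a single run suffices.) Issue the following *probes*, each of depth at most $\ell$.

- For each pivot separating two runs, compare x with that pivot.
- For each run and each integer $1\le h\le2Lw/a$, binary search for the bucket of x as though x lay in that run. Then compare x with the h-th listed item of the bucket found, if that item exists and differs from x.

The probes of the first kind identify the correct run. The probes of the second kind for that run identify the bucket of x and compare x with every other listed item in it. Together with $(b,c)$, this completes $(a,b)$.

The number of probes is at most $2a\,(4L+5L\cdot2Lw/a)\le28wL^2$. Concatenating them g at a time gives at most $224wL^3/k+1$ jobs. Their depth is at most $g\ell$, which satisfies the stated bounds. ∎

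*Proof of Theorem 1:* By (1) and induction, every task scheduled for wave j has $R_j\le1$. In particular, all tasks scheduled for wave 0 are empty. There are fewer than $2^t$ nonempty tasks, so at most $300\cdot2^trWL^4/k\le m$ users are reserved. When $r\ge2$, a signature and a job together take at most $L+k/2\le k$ questions.

For $r=1$, the theorem now follows from Lemmas 2 and 3 by induction over the waves.

Let $r\ge2$, so that $4L\le k\le n$. The signature pairs are disjoint, so the r classes have independent uniform signatures. Two of these coincide with probability at most $r^22^{-L}\le n^{-4}$.

A given group of $rL$ reserved users misses a given class with probability at most $e^{-L}\le(rn)^{-5}$. Since $W\le n^2/k$, each task has at most $300n^2L^3/k^2\le5n^3$ indices, and there are at most $2^t\le n$ tasks. Thus every group meets every class, except with probability at most $5/n$.

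On these events, signatures identify the classes and every job of every class is run. The same induction completes $(n,n)$ for all classes. ∎

### B. Proof of Theorem 2

We first treat one uniform ranking and a deterministic algorithm with at most M interviews per wave. Lemma 4 identifies the randomness that remains after a wave. Lemmas 5 and 6 bound the progress made in the next wave, and Lemma 7 iterates this bound.

Generate the ranking by ordering independent uniform values $X_1,\dots,X_n\in[0,1)$. Let $T_j$ be the transcript of the first j waves. For a power of two $c\ge1$, the *c-cells* are the intervals $[i/c,(i+1)/c)$. These partitions are nested. The c-cell of an item is the one that contains its value.

**Definition 2** (Free items)**.** *An item is c-free at time j if no item compared with it in the first j waves lies in its c-cell.*

The set of c-free items is determined by $T_j$ and the c-cells of all items. Let $\mathcal H_{j,c}$ consist of this information, together with the exact values of the items that are not c-free.

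**Lemma 4** (Remaining randomness)**.** *Given $\mathcal H_{j,c}$, the values of the c-free items are independent and uniform on their c-cells.*

*Moreover, let $v_1,v_2,\dots$ be the at most $2k$ distinct items mentioned during an interview of wave $j+1$, in order of first appearance. Given $\mathcal H_{j,c}$ and $X_{v_1},\dots,X_{v_{i-1}}$, the item $v_i$, or its nonexistence, is determined. If $v_i$ is c-free at time j, its value is conditionally uniform on its c-cell.*

*Proof:* Given the cells alone, all values are independent and uniform on their cells. Since the algorithm is deterministic, fixing $T_j$ amounts to imposing the inequalities recorded in it. An inequality involving a c-free item compares items in different cells, so the cells already decide it. The other inequalities involve only items that are not c-free. This proves the first claim.

For the second claim, list the two items of each question in a fixed order. The question in which $v_i$ first appears is determined by $T_j$ and by answers that involve only $v_1,\dots,v_{i-1}$. We are therefore exposing conditionally independent values one at a time, and choosing each next index from the values already exposed. The unexposed values keep their distribution. ∎

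**Lemma 5** (Close pairs in one interview)**.** *Let $b\ge c\ge c'\ge1$ be powers of two, and fix an interview of wave $j+1$. Let Z count the ordered pairs $(x,y)$ of distinct mentioned items that share a b-cell, where x is $c'$-free and y is c-free at time j. Then*
$$\mathbb EZ\le\frac{8k^2c'+2kc\log c}{b}.$$

*Proof:* First count the pairs in which x appears after y. Apply Lemma 4 with $\mathcal H_{j,c'}$. A newly mentioned $c'$-free item falls in the b-cell of a given earlier item with probability at most $c'/b$. These pairs contribute at most $\binom{2k}2c'/b\le2k^2c'/b$.

For the other pairs, we need to know that an interview cannot gather many $c'$-free items in one c-cell. For a c-cell Q, let $Y_Q$ be the number of mentioned $c'$-free items in Q, and put $Y=\max_QY_Q$. In the exposure just used, each new item increases $Y_Q$ with conditional probability at most $c'/c$. Hence
$$\mathbb E\,2^{Y_Q}\le(1+c'/c)^{2k}\le2^{3kc'/c}.$$
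Jensen's inequality gives $2^{\mathbb EY}\le\sum_Q\mathbb E\,2^{Y_Q}$, and so
$$\mathbb EY\le\log c+3kc'/c.\tag{3}$$

Now apply Lemma 4 with $\mathcal H_{j,c}$. This information also determines which items are $c'$-free, because the cells are nested. If $v_i$ is c-free, then each earlier $c'$-free item in its c-cell shares its b-cell with conditional probability $c/b$. There are at most Y such items, and items in other c-cells cannot share its b-cell.

Summing over i, the pairs in which y appears after x contribute at most $2k(c/b)\,\mathbb EY$. By (3), this is at most $(2kc\log c+6k^2c')/b$. Adding the two contributions proves the lemma. ∎

**Definition 3** (Covered points)**.** *Let $a\ge b\ge1$ be powers of two. A point $z\in[0,1)$ is $(a,b)$-covered at time j if two items x and y were compared in the first j waves, with $X_x$ in the a-cell of z and $X_y$ in the b-cell of z. Let $q_j(a,b)$ be the expected measure of the set of such points. In particular, $q_0=0$.*

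**Lemma 6** (Progress in one wave)**.** *For powers of two $a\ge b\ge c\ge c'\ge1$,*
$$q_{j+1}(a,b)\le q_j(a,c')+\frac{2M2^kc'}{ab},\tag{4}$$
$$q_{j+1}(a,b)\le q_j(a,c')+q_j(b,c)+\frac{M(8k^2c'+2kc\log c)}{ab}.\tag{5}$$

*Proof:* Suppose that z is $(a,b)$-covered at time $j+1$ by the pair $(x,y)$, but is not $(a,c')$-covered at time j. The $c'$-cell of x is that of z, so x is $c'$-free at time j. The items x and y share a b-cell, and hence a $c'$-cell. They must therefore have been compared for the first time in wave $j+1$. Also, z lies in the a-cell of x, so each such ordered pair accounts for a set of points of measure at most $1/a$.

For (4), note that each decision tree of wave $j+1$ is determined by $T_j$ and has fewer than $2^k$ internal nodes. These nodes give fewer than $2\cdot2^k$ ordered pairs $(x,y)$. For each of them, Lemma 4 bounds by $c'/b$ the probability that x is $c'$-free and lies in the b-cell of y. Summing over pairs and trees gives (4).

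For (5), suppose in addition that z is not $(b,c)$-covered at time j. Since y lies in the b-cell of z, it follows that y is c-free at time j. The pair $(x,y)$ is then counted by Z for one of the at most M interviews, and Lemma 5 gives (5). ∎

**Lemma 7** (Converse for one ranking)**.** *For every $1\le\lambda\le n$, the probability of recovering the ranking is at most*
$$\frac{144\lambda^2\,2^tMk\log n}{W}+2e^{-\lambda/2}+\frac{2^n}{n!}.\tag{6}$$

*Proof:* Suppose first that $W<4\lambda n$. If $tMk\ge n$, the first term of (6) exceeds 1. Otherwise there are at most $2^n$ transcripts, and the third term bounds the success probability. From now on, assume $W\ge4\lambda n$.

*Choice of scales.* Choose a power of two $a_0=n/\mu$ with $\lambda\le\mu<2\lambda$. Choose a power of two w with
$$\frac W{2\mu^2}\le w<\frac W{\mu^2}.$$
Then $w\ge a_0$, $w\ge W/(8\lambda^2)$ and $a_0/w>\mu n/W$. For every $e\ge1$, it follows that
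$$a_0(a_0/w)^e>n(n/W)^e.$$
By Lemma 1(b) and (c), $R_t(a_0,a_0)>1$ at budget w.

Let K be the power of two with $k/2<K\le k$. Define $R'_j$ by (1) at budget w, with $c/K$ in place of $c/k$. By induction, $R'_j\ge R_j$, and $R'_j(a,b)\le b$ for $a\le w$.

*Induction over the waves.* Put $\eta=18Mk(\log n)/w$. We claim that, for powers of two $1\le b\le a\le a_0$,
$$R'_j(a,b)>1\quad\Longrightarrow\quad q_j(a,b)\le(2^j-1)\eta.\tag{7}$$
This holds for $j=0$. Suppose that $R'_{j+1}(a,b)>1$, and let $c=ab/w\le b$. By the recursion, one of the following two cases holds. In each case, the second coordinates that appear are powers of two, and they exceed 1 because they bound $R'_j$ from above.

- $R'_j(a,c/2^k)>1$. Apply (4) with $c'=c/2^k$. Its last term is $2M/w\le\eta$.
- $R'_j(a,c/K)>1$ and $R'_j(b,c)>1$. Apply (5) with $c'=c/K$. Its last term is at most $M(16k+2k\log n)/w\le\eta$.

In both cases, $q_{j+1}(a,b)\le2(2^j-1)\eta+\eta=(2^{j+1}-1)\eta$. This proves (7). In particular, $q_t(a_0,a_0)\le2^t\eta$, which is at most the first term of (6).

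*An unsorted cell.* Draw z uniformly from $[0,1)$, independently of everything else. Let $\nu\sim{\rm Bin}(n,1/a_0)$ be the number of items in its $a_0$-cell.

If z is not $(a_0,a_0)$-covered at time t, then all these items are $a_0$-free. Given z and $\mathcal H_{t,a_0}$, their relative order is then uniform by Lemma 4, while the algorithm's output is fixed. The success probability is therefore at most $q_t(a_0,a_0)+\mathbb E[1/\nu!]$. Finally,
$$\mathbb E[1/\nu!]\le2\,\mathbb E\,2^{-\nu}=2\Big(1-\frac1{2a_0}\Big)^n\le2e^{-\lambda/2}.\qquad∎$$

*Proof of Theorem 2:* Condition on the algorithm's randomness, on the classes of all users, and on the rankings of all classes other than that of user 1. The remaining ranking is uniform, and interviews with users of other classes can be simulated. We obtain a deterministic t-wave algorithm for one ranking with at most M interviews per wave, where M is the size of the class of user 1.

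Since $\mathbb EM\le1+m/r\le2m/r$, averaging (6) gives
$$P_{\rm succ}\le288\lambda^2\,\frac{2^tmk\log n}{rW}+2e^{-\lambda/2}+\frac{2^n}{n!}.$$
Let $n\to\infty$, and then $\lambda\to\infty$. ∎

### C. Proof of Theorem 3

Here $L=O(\log n)$. With high probability, the signatures of the classes are distinct and the conclusion of Lemma 2 holds. Since $k\le n$, we have $m/r\ge C\log n$. By a Chernoff bound, some class has fewer than $m/(2r)$ users with probability at most $re^{-m/(8r)}$, which is at most $1/n$ for large C. We work on these good events and fix a class.

For Step 1, let $t=\lceil\tau\rceil+2$. Then $F_t\ge\varphi^{t-2}\ge\log n/\log k$, so $k_1^{F_t+1}\ge p$. Also $k_1\ge\log p$, so Proposition 1(ii) gives $W(p,k_1,t)=p$. Every task of the form $(a,c/2^{k_1})$ is empty, so the plan has at most one task per wave. By Lemma 3, the jobs of a wave have total depth at most $300pL^3=O(n)$. Over $t\le L$ waves, this is $O(nL)$.

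Step 2 uses at most n searches, each of depth at most L. By Lemma 2, it leaves buckets of at most $2Ln/p\le2L^4$ items.

In Step 3, nine waves suffice because $\lceil\sqrt L\rceil^9\ge2L^4$. Each wave uses $O(n\sqrt L)$ searches of depth $O(\log L)$, for a total depth of $O(nL)$.

Decision trees of depth at most k and total depth S can be packed greedily into at most $2S/k+1$ interviews. Each wave of Stage 2 therefore needs $O(nL/k)$ interviews from the class. For large C, this is at most $m/(2r)$, so enough users are available.

The total number of comparisons is $O(mL+rnL)$. The number of waves is $1+t+1+9\le\tau+14$. ∎

### D. Proof of Theorem 4

Let $1\le t\le\tau-C$. Then
$$F_{t+2}\le\varphi^{t+1}\le\varphi^{1-C}\,\frac{\log n}{\log k},$$
and Proposition 1(ii) gives $W\ge n\,k^{\varphi^{C-1}-1}$. Moreover, $2^t\le\varphi^{2\tau}\le(\log n)^2\le k^2$. Hence
$$\frac{2^tmk\log n}{rW}\le k^{\gamma+5-\varphi^{C-1}}.$$
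Since $k\ge\log n$, this tends to zero once $\varphi^{C-1}>\gamma+5$. Theorem 2 completes the proof. ∎

## V. Explicit Values of the Trade-off

### A. Long Interviews

For $k\ge\log n$, W can be read off from (2). It is always best to use $\mathsf B$ as the first and the last move. For $t=1,2,3,4$, the largest final values of $\beta$ are
$$2d+\kappa,\qquad3d+2\kappa,\qquad5d+3\kappa,\qquad\max\{8d+4\kappa,\ 7d+5\kappa\}.$$
This gives the following costs per ranking, where any entry below n is to be replaced by n.

| Waves | Fixed questionnaires [4], [5] | Block steps only | Critical budget W |
|---|---|---|---|
| 1 | $n^2$ | $n^2/k$ | $n^2/k$ |
| 2 | $n^{3/2}$ | $n^{3/2}/k$ | $n^{3/2}/k$ |
| 3 | $n^{4/3}$ | $n^{4/3}/k$ | $n^{5/4}/k^{3/4}$ |
| 4 | $n^{5/4}$ | $n^{5/4}/k$ | $\min\{n^{8/7}/k^{4/7},\ n^{7/6}/k^{5/6}\}$ |

Up to logarithms, the upper bounds in the first two rows follow from [9]. Theorem 2 shows that arbitrary branching cannot improve them. From the third wave on, search steps help. For example, four waves reach a near-linear cost with $k=n^{1/5}$, whereas block steps alone need $k=n^{1/4}$.

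### B. Short Interviews

Let $r=1$, $t=3$ and $k\sim\theta\log n$ for a constant $\theta>0$. Up to powers of k, recursion (1) gives
$$R_3(n,n)=\max\Big\{\frac{n^5}{w^4},\ \frac{n^4}{w^32^k}\Big\}.$$
The optimal cost is therefore $n^{\max\{5/4,\,(4-\theta)/3\}+o(1)}$. The exponent falls linearly from the classical value $4/3$ and reaches the Fibonacci value $5/4$ at $\theta=1/4$.

## VI. Conclusion

We separated two forms of adaptivity in active sampling: branching within an interview, and sharing answers between users. With interviews of logarithmic length, the first replaces most of the second. The excess exponent of the cost falls from $1/t$ to exactly $1/(F_{t+2}-1)$, and $\log_\varphi(\log n/\log k)\pm O(1)$ waves are necessary and sufficient to reach the sample complexity of sequential sampling.

We have not determined the logarithmic factors in the cost. For $r\ge2$ and $k<4L$, where an interview may be too short to identify the user's class, Theorem 2 still holds, but we give no matching algorithm.
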